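# Linear smoothing over difficult regions: the cost of coastlines and of islands

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smoothers for regions with awkward boundaries are usually linear and of low rank, which makes them easy to use inside larger models. We ask how much accuracy this costs. The setting is a bounded, connected, open region of $\mathbb{R}^2$ with $k<\infty$ islands, a regression function whose Hessian is bounded within the region, Gaussian noise, and worst case squared error at the data locations. Nothing is assumed about the regularity of the coast, the boundary values or the arrangement of the data. We prove (i) that least squares on a suitable basis of interior and boundary terms comes within a factor $C\log(k+2)$ of the best of all estimators, where $C$ is an absolute constant; (ii) that without islands the minimax risk is, up to absolute constants, the noise variance times a count of the disjoint features that the data can resolve; (iii) that on some regions with at most $k$ islands every linear smoother loses a factor of order $\log(k+2)$. The main step shows that boundary behaviour is governed by a graph which becomes outerplanar when at most $2k$ vertices are removed. Efficient computation of the basis is not addressed.

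**Keywords:** Finite window smoothing, linear smoother, minimax risk, soap film smoothing, treewidth, Whitney extension.

## 1 Introduction

When a quantity is smoothed over a lake or a coastal sea, smoothness can be assumed in the water but not across the land. Ramsay (2002) showed how badly ordinary smoothers can fail in this situation. Wood, Bravington and Hedley (2008) responded with the soap film smoother, which adds a term driven by a model of the boundary values to a term built on interior knots. Among their aims were that islands should be allowed, and that the smoother should be linear and of low rank, so that it can be placed inside other models.

Can these aims be met without losing statistical efficiency? A convergence rate on a fixed smooth domain does not settle the question. Once the data are dense enough every channel looks like open water, and the features that made the problem difficult disappear into the constants. A satisfactory answer should meet four requirements.

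1. The smoothness assumption should be local to the water, with no boundary condition.
2. The coast should be arbitrary, so that slits, cusps, fractal shores and winding channels are allowed.
3. The data locations should be arbitrary, since surveys are often very uneven.
4. The benchmark should be the best estimator of any kind, for the same domain, locations and noise level.

We give such an answer for functions with bounded Hessian, with Gaussian noise and with error measured at the data locations. Over all bounded domains with at most $k$ islands, all designs and all noise levels, the largest ratio of the linear minimax risk to the minimax risk has exact order $\log(k+2)$. So the shape of the coast costs at most an absolute constant, and only the number of islands can make linear smoothing substantially inefficient.

Methods for difficult regions include finite window thin plate splines (G. Stone, 1988), finite element smoothers (Ramsay, 2002; Sangalli et al., 2013), and covariance models which respect barriers (Bakka et al., 2019; Gilbert and Datta, 2024). Arnone et al. (2022) prove consistency and rates for regression with a differential penalty. Doumèche (2026) obtains minimax rates under approximate differential constraints, and Bertin and Klutchnikoff (2026) study pointwise density estimation on complex domains. These results concern a given domain. We know of no earlier optimality result for the bounded Hessian class that is uniform over domains. The general risk bounds closest to ours are discussed in section 4.5.

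Section 2 gives the intuition. Section 3 states the theorems and splits a smooth function into an interior part and a boundary part. Section 4 constructs the smoother, and section 5 constructs the domains on which linear smoothers lose.

## 2 A motivating physical picture

This section is informal. Think of the unknown function as the height of a plate, cut to the shape of the domain, whose curvature is limited everywhere. If the plate is clamped along the coast, it can be continued over the land at height zero. Smoothing is then an ordinary Euclidean problem, so the difficulty lies in describing the motion of the coast.

That motion is not simply a smooth function of distance along the shore, since opposite banks of a narrow channel must move together. To see which pieces of coast are tied to which, lay a mesh over the water, becoming finer towards the shore, and let each node drain along the mesh to the land. The nodes fall into connected *catchments*. Give each catchment the tangent plane of the function at its outlet, and require adjacent catchments to have similar planes.

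Every catchment touches the land. Without islands, the adjacency graph of the catchments is therefore outerplanar, and can be cut into pieces by removing a few vertices at a time. Each removal costs the three parameters of one plane. This is why a basis can be matched closely to what the data can resolve.

A long channel folded into a tiny space behaves like a ball joint, transmitting height but not slope. Islands allow plates and joints to be assembled into a mechanism with many closed loops. We will see that such a mechanism can impose any symmetric system of linear inequalities on the function values.

## 3 Theory of smoothing over arbitrary coasts

### 3.1 Main results

Let $\Omega\subset\mathbb{R}^2$ be bounded, connected and open. Its complement, the land, is assumed to have finitely many connected components $L_0,\dots,L_k$. The $k$ bounded ones are the islands. Let $\mathcal F$ be the set of continuously differentiable functions on $\Omega$ whose gradient is locally Lipschitz and whose Hessian has operator norm at most 1 almost everywhere. Other bounds on the Hessian follow by rescaling. We observe

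$$z_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,n,$$

where $n\ge1$, the $x_i\in\Omega$ are fixed and need not be distinct, and the $\epsilon_i$ are independent $N(0,\sigma^2)$ with $\sigma>0$ known. Write $\|g\|^2=\sum_i g(x_i)^2$. Where convenient a function is identified with its vector of values at the data. The minimax risk is

$$R=\inf_{\hat f}\ \sup_{f\in\mathcal F}\ \mathbb E\|\hat f-f\|^2 .$$

The linear minimax risk $R_{\rm lin}$ is defined in the same way, with $\hat f$ restricted to be linear in $z_1,\dots,z_n$. Define the *number of resolvable features* by

$$N=\sup\sum_j\min\{1,\|f_j\|^2/\sigma^2\},$$

where the supremum is over finite families of functions $f_j\in\mathcal F$ with pairwise disjoint supports in $\Omega$. A single large constant function is such a family, so $1\le N\le n$.

Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line.

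**Theorem 1 (Near optimal linear smoothing).** For every such domain, design and noise level the following hold.

(a) $c\,\sigma^2N\le R\le R_{\rm lin}\le C\sigma^2(N+k)$.

(b) There is a linear space of continuously differentiable functions on $\Omega$, of dimension at most $CR/\sigma^2$, whose least squares fit $\hat f$ satisfies

$$\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2\le CR\,\log\!\left(2+\frac{k\sigma^2}{R}\right).$$

In particular $R_{\rm lin}\le C\log(k+2)\,R$.

**Theorem 2 (The cost of islands).** For every $k\ge0$ there are a polygonal domain with at most $k$ islands, a design and a noise level for which $R_{\rm lin}\ge c\log(k+2)\,R$.

**Remarks.**

1. On a simply connected domain, $R$, $R_{\rm lin}$ and $\sigma^2N$ agree up to absolute constants. The same holds whenever $k\le N$.
2. The basis depends on $\Omega$, the $x_i$ and $\sigma$, but not on the responses. Section 4.4 removes the need to know the bound on the Hessian.
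3. Theorem 2 applies to every smoother defined by a fixed basis and fixed quadratic penalties. In the examples constructed for large $k$, the ratio $R_{\rm lin}/R$ is also at least $c\sqrt{n/\log n}$.

One elementary estimate is used repeatedly. Call an affine function a *plane*, and let $T_xf$ be the tangent plane of $f\in\mathcal F$ at $x$. If a polygonal path $\gamma\subset\Omega$ of length $\ell$ joins $x$ to $y$, then for all $w\in\mathbb{R}^2$,

$$|\nabla f(x)-\nabla f(y)|\le\ell,\qquad |T_xf(w)-T_yf(w)|\le\ell\max_s|w-\gamma(s)|. \tag{1}$$

The second inequality holds because the derivative of $T_{\gamma(s)}f(w)$ in $s$ is $(\nabla f\circ\gamma)'(s)\cdot\{w-\gamma(s)\}$.

### 3.2 Catchments

Let $\delta(x)$ be the distance from $x$ to the land. Take the Whitney decomposition of $\Omega$ into dyadic squares, each at a distance from the land of between one and four times its diameter (Stein, 1970, chapter VI). Cut each into 16 equal squares. Join the centre of each small square to every corner of a small square that lies on its boundary. This gives a locally finite triangulation of $\Omega$, which we call the mesh. Its triangles have finitely many shapes and no angle above $135^\circ$. Every edge at a node $v$ has length between $c\,\delta(v)$ and $\delta(v)/4$.

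Some edge $vv^+$ makes an angle of at most $67.5^\circ$ with the direction from $v$ to a nearest point of land. Fix one for each $v$. If its length is $\ell$, then since $2\cos67.5^\circ>3/4$,

$$\delta(v^+)^2\le\delta(v)^2-\tfrac34\ell\,\delta(v)+\ell^2\le\{\delta(v)-\ell/4\}^2 .$$

So $\delta$ strictly decreases along the *descent* $v,v^+,v^{++},\dots$, whose total length is at most $4\delta(v)$. Edge lengths are comparable to $\delta$, so the descent converges to a point of land.

Call two nodes equivalent if their descents merge. The equivalence classes are the catchments, and $[v]$ denotes the catchment of $v$. Let $H$ be the graph whose vertices are the catchments, two being adjacent if a mesh edge joins them. It is countable and connected. The *neighbours* of a set of vertices are the vertices outside it that are adjacent to it.

**Lemma 1 (The catchment graph).** Every finite subgraph of $H$ is planar. There is a set $S$ of at most $2k$ vertices such that every finite subgraph of $H-S$ is outerplanar.

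*Proof.* Form $H^+$ by adding a vertex for each $L_j$ on which some descent ends, and joining each catchment to the component on which its descents end. We first show that any finite subgraph of $H^+$ is planar.

Represent each of its edges between catchments by a mesh edge. Within each of its catchments $a$, follow the descents from the ends of these edges until they have all merged, at a node $v_a$. If there are no such edges, take any node of $a$ as $v_a$. The resulting finite trees and the chosen edges form a compact subset of $\Omega$.

For small $\varepsilon$, the open $\varepsilon$-neighbourhoods $U_j$ of the $L_j$ are connected, mutually disjoint, and disjoint from this compact set. A descent that enters $U_j$ has remaining length $O(\varepsilon)$, so for small $\varepsilon$ it ends on $L_j$. Continue the descent from each $v_a$ into the appropriate $U_j$. Join the end points inside $U_j$ by a connected polygonal set $\Gamma_j\subset U_j$, and then stop each continuation where it first meets $\Gamma_j$. The continuations are mutually disjoint, and meet the earlier drawing only at their starting nodes. Contracting the trees and the $\Gamma_j$ proves planarity.

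Now group the catchments by the land component on which they end. Since $H$ is connected, at most $k$ of its edges suffice to connect the groups. Let $S$ consist of the ends of these edges. Together with the land vertices, $S$ forms a connected subset of $H^+$ which is adjacent to every other vertex. Contracting this subset shows that any finite subgraph of $H-S$ remains planar when a new vertex is joined to all of its vertices. It is therefore outerplanar. □

It follows that the adjacency graph of finitely many disjoint connected subsets of $H$ is planar, since it is a minor of a finite subgraph. A bipartite planar graph has at most twice as many edges as vertices. Hence, for any finite vertex set $W$,

$$\text{at most } 2|W| \text{ disjoint connected subsets of } H-W \text{ have three or more neighbours in } W. \tag{2}$$

Indeed, if there are $q$ such subsets then $3q\le2(q+|W|)$.

### 3.3 Interior and boundary parts

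Because the mesh has finitely many shapes, there is a smooth partition of unity $\{\phi_v\}$ on $\Omega$ such that $\phi_v$ has compact support in the open star of $v$ and $|D^j\phi_v|\le C\delta(v)^{-j}$ for $j=0,1,2$. The supports of $\phi_u$ and $\phi_v$ meet only if $u$ and $v$ are equal or adjacent.

For a plane $P$ put $|P|_v=\max\{|P(v)|/\delta(v)^2,\ |\nabla P|/\delta(v)\}$. These norms are comparable at adjacent nodes. A *boundary configuration* $\mathbf P=(P_a)$ assigns a plane to each catchment. Its roughness, and the function it induces, are

$$J(\mathbf P)=\sup_{u,v\ \text{adjacent}}|P_{[u]}-P_{[v]}|_v,\qquad E\mathbf P=\sum_v\phi_vP_{[v]} .$$

Let $\mathcal F_0$ be the set of functions on $\mathbb{R}^2$ with 1-Lipschitz gradient which vanish, together with their gradient, on the land.

**Lemma 2 (Splitting).** If $J(\mathbf P)\le1$ then $E\mathbf P\in C\mathcal F$. Every $f\in\mathcal F$ can be written as $f=h+E\mathbf P$ with $h\in C\mathcal F_0$ and $J(\mathbf P)\le C$.

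*Proof.* On the star of $v$ we have $E\mathbf P-P_{[v]}=\sum_u\phi_u(P_{[u]}-P_{[v]})$, summed over the boundedly many nodes adjacent to $v$. Hence, on that star,

$$|D^j(E\mathbf P-P_{[v]})|\le CJ(\mathbf P)\,\delta(v)^{2-j},\qquad j=0,1,2. \tag{3}$$

The case $j=2$ gives the first claim.

Let $f\in\mathcal F$. By (1), its tangent planes converge along the descent from $v$. The limit depends only on $[v]$, and we call it $P_{[v]}$. Again by (1), $|P_{[v]}-T_vf|_v\le16$, and $|T_uf-T_vf|_v\le1$ for adjacent nodes. Thus $J(\mathbf P)\le C$.

Put $h=f-E\mathbf P$. These bounds, Taylor's theorem on each star and (3) give $|D^jh|\le C\delta^{2-j}$ for $j=0,1,2$, almost everywhere when $j=2$. Extended by zero, $h$ is therefore differentiable on $\mathbb{R}^2$, with zero gradient on the land. If the segment from $x$ to $y$ lies in $\Omega$, the Hessian bound gives $|\nabla h(x)-\nabla h(y)|\le C|x-y|$. Otherwise $\delta(x)$ and $\delta(y)$ are at most $|x-y|$, and the gradient bound gives the same conclusion. □

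## 4 Construction of the smoother

Least squares on a space $V$ has risk at most $\inf_{g\in V}\|f-g\|^2+\sigma^2\dim V$. So we need to approximate each part in Lemma 2 from a space of small dimension.

### 4.1 Interior knots

**Lemma 3 (Interior basis).** There is a space $V_0$ of continuously differentiable functions, with $\dim V_0\le CN$, such that $\inf_{g\in V_0}\|h-g\|^2\le C\sigma^2N$ for all $h\in\mathcal F_0$.

*Proof.* For a set $Y$ of data locations, let $\delta_Y$ be the distance to the union of $Y$ and the land. Choose the knot set $Y$ to minimize

$$\sigma^2|Y|+\sum_i\delta_Y(x_i)^4. \tag{4}$$

We show that the minimum is at most $C\sigma^2N$.

Let $n(x,r)$ be the number of data within distance $r$ of $x$. By scaling a fixed smooth bump, we obtain functions $\psi_{x,r}\in\mathcal F$ which are supported within distance $2r$ of $x$ and equal $cr^2$ within distance $r$. Thus $\|\psi_{x,r}\|^2\ge c\,r^4n(x,r)$.

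*The second term.* For a data location $x\notin Y$, put $r=\delta_Y(x)/10$. Within distance $r$ of $x$ we have $9r\le\delta_Y\le11r$, and adding $x$ to $Y$ would reduce $\delta_Y$ there to at most $r$. Minimality gives $r^4n(x,r)\le\sigma^2$.

Go through these locations in decreasing order of $r$, retaining each one that is not in the disc of radius $r$ about an earlier retained one. The retained discs cover all data outside $Y$, and any two centres are further apart than either radius. Since $\delta_Y$ is 1-Lipschitz, two discs whose doubles meet have radii within a factor $3/2$. So each doubled disc meets boundedly many others, and the doubled discs fall into boundedly many disjoint families. Summing over retained discs,

$$\sum_i\delta_Y(x_i)^4\le C\sum r^4n(x,r)\le C\sum\min\{\sigma^2,\|\psi_{x,r}\|^2\}\le C\sigma^2N .$$

*The first term.* Assign each datum to one nearest point among the knots and the land. For $y\in Y$, let $I_y$ index the data assigned to $y$, and let $s_y$ be the distance from $y$ to the other knots and the land. Removing $y$ cannot reduce (4), so

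$$\sigma^2\le\sum_{i\in I_y}\{\delta_Y(x_i)+s_y\}^4\le Cs_y^4\,n(y,s_y/5)+C\sum_{i\in I_y}\delta_Y(x_i)^4 .$$

Consequently $\sigma^2\le C\min\{\sigma^2,\|\psi_{y,s_y/5}\|^2\}+C\sum_{i\in I_y}\delta_Y(x_i)^4$. These bumps have disjoint supports, so summing over $y$ gives $|Y|\le CN$.

*The basis.* We use Whitney's extension theorem (Whitney, 1934; Stein, 1970, chapter VI). From the values and gradients, on a closed set, of a function with 1-Lipschitz gradient, it produces linearly a function with the same values and gradients there and with $C$-Lipschitz gradient. Apply it to $h\in\mathcal F_0$ on the union of $Y$ and the land. The data on the land are zero, so the extension $g$ lies in a fixed space $V_0$ of dimension at most $3|Y|$. Taylor's theorem gives $|h-g|\le C\delta_Y^2$, which completes the proof. □

### 4.2 Boundary knots

The next lemma is a version of a standard argument on graphs of bounded treewidth. It is proved in the appendix.

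**Lemma 4 (Cutting).** Let $G$ be a countable graph whose finite subgraphs are outerplanar. Let $\mathcal C$ be a family of non-empty connected vertex sets, each of which is finite or meets a fixed finite set $D$. Suppose that at most $q$ members of $\mathcal C$ can be pairwise disjoint. Then some set $W'$ of at most $6q$ vertices meets every member of $\mathcal C$, and is such that each component of $G-W'$ has at most six neighbours.

**Lemma 5 (Boundary basis).** There are a vector space $X$, linear functionals $\alpha_1,\dots,\alpha_M$ on $X$, and a linear map $\Phi$ from $X$ to smooth functions on $\Omega$, with the following properties. Write $\mathcal K=\{p\in X:\max_j|\alpha_j(p)|\le1\}$.

1. $\dim X$ and $M$ are at most $C(N+k)$.
2. $\Phi\mathcal K\subset C\mathcal F$.
3. Whenever $J(\mathbf P)\le1$, there is a $p\in\mathcal K$ with $\|E\mathbf P-\Phi p\|^2\le C\sigma^2N$.

*Proof.* *Step 1: local signal.* For a set $A$ of catchments let

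$$\omega(A)=\sup\{\|E\mathbf P\|^2:\ J(\mathbf P)\le1,\ P_a=0\text{ for }a\notin A\}.$$

Let $D$ be the finite set of catchments $[v]$ such that $\phi_v(x_i)\ne0$ for some $i$. Then $\omega(A)=0$ unless $A$ meets $D$. We claim that for pairwise disjoint connected sets $A_j$,

$$\sum_j\min\{\sigma^2,\omega(A_j)\}\le C\sigma^2N. \tag{5}$$

Only finitely many of the $A_j$ meet $D$. Their adjacency graph is planar, so they can be split into five classes of mutually non-adjacent sets. Within a class, configurations supported on different $A_j$ induce functions with disjoint supports. These functions lie in $C\mathcal F$ by Lemma 2, so (5) follows from the definition of $N$.

*Step 2: choosing the knots.* Take $S$ from Lemma 1. Let $\mathcal C$ consist of the connected subsets $A$ of $H-S$ with $\omega(A)>\sigma^2$, and the finite connected subsets of $H-S$ with at least three neighbours in $S$. By (5) and (2), at most $CN+4k$ members are pairwise disjoint. Apply Lemma 4 to $H-S$, and put $W=S\cup W'$. Then $|W|\le C(N+k)$.

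Every component $A$ of $H-W$ has $\omega(A)\le\sigma^2$. It has at most two neighbours in $S$, since otherwise a finite connected subset would have three. So its set of neighbours $\partial A\subset W$ has at most eight elements. Also $\partial A$ is non-empty, since $H$ is connected and $\omega(H)=\infty$. By (5),

$$\sum_A\omega(A)\le C\sigma^2N, \tag{6}$$

where the sum is over the components of $H-W$.

*Step 3: linear extension from the knots.* Recall Auerbach's lemma: a finite dimensional normed space has a basis of unit vectors whose coefficient functionals have norm one.

For a component $A$, define $J_A$ like $J$, but using only mesh edges with an end in a catchment of $A$. For an assignment $p$ of planes to $\partial A$, let $|p|_A$ be the infimum of $J_A$ over extensions of $p$ to $A\cup\partial A$. This is a seminorm on the subspace where it is finite, which has dimension at most 24. Any two elements of $\partial A$ are joined by a finite path through $A$. Hence $|p|_A=0$ only if all the planes in $p$ are equal, and in that case the constant extension has $J_A=0$.

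Choose an Auerbach basis on a complement of this null space, and extend each basis vector with $J_A\le2$. Use the constant extension on the null space. By linearity we obtain an extension of every $p$ in the subspace, with $J_A\le48|p|_A$.

For an assignment $p$ of planes to all of $W$, let $|p|_W$ be the supremum of the following terms:

- $|p|_A$, computed from the restriction of $p$ to $\partial A$, for each component $A$;
- $|p_{[u]}-p_{[v]}|_v$, for adjacent nodes with $[u],[v]\in W$.

Let $X$ be the space on which $|p|_W$ is finite, so that $\dim X\le3|W|$. The extensions above combine into a linear map $L$ from $X$ to boundary configurations, with $Lp=p$ on $W$ and $J(Lp)\le48|p|_W$. Put $\Phi=EL$.

*Step 4: counting constraints.* Group the terms defining $|p|_W$ by the subset of $W$ that they involve. Terms involving a single vertex vanish. The pairs that occur are the edges of a planar graph on $W$, since each is realized by an edge of $H$ or by a path through its own component. So there are at most $3|W|$ pairs. By (2), at most $2|W|$ larger subsets occur.

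The supremum within each group is a seminorm on $X$ which depends on at most 24 coordinates. Applying Auerbach's lemma to each of these, modulo its null space, gives $M\le120|W|$ functionals with

$$\max_j|\alpha_j(p)|\le|p|_W\le24\max_j|\alpha_j(p)| .$$

This proves property 1 and, with Lemma 2, property 2.

*Step 5: approximation.* Let $J(\mathbf P)\le1$, and let $p$ be the restriction of $\mathbf P$ to $W$. Then $|p|_W\le1$, so $p\in\mathcal K$. The configuration $\mathbf Q=\mathbf P-Lp$ vanishes on $W$ and has $J(\mathbf Q)\le49$. Let $\mathbf Q_A$ equal $\mathbf Q$ on the component $A$ and zero elsewhere. Since $\partial A\subset W$, we have $J(\mathbf Q_A)\le49$. Different components are not adjacent, so the functions $E\mathbf Q_A$ have disjoint supports. By (6),

$$\|E\mathbf P-\Phi p\|^2=\sum_A\|E\mathbf Q_A\|^2\le49^2\sum_A\omega(A)\le C\sigma^2N. \qquad\square$$

### 4.3 Many islands

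When $k$ is much larger than $N$, the boundary basis may be wastefully large. It can be reduced because $\mathcal K$ has few constraints.

**Lemma 6 (Rank reduction).** Let $\Theta\subset\mathbb{R}^n$ be a linear image of a set $\{p:\max_{j\le M}|\alpha_j(p)|\le1\}$ in a finite dimensional space. Suppose that, for some $d\ge1$, an estimator of $\mu$ from $z\sim N(\mu,\sigma^2I)$ has risk at most $\sigma^2d$ throughout $\Theta$. Put $\kappa=2\log(2+2M/d)$. Then the span of $\Theta$ has a subspace of dimension at most $20d$ whose squared distance from every point of $\Theta$ is at most $20\kappa\sigma^2d$.

*Proof.* Let $\Sigma$ be a convex combination of matrices $\mu\mu^{\rm T}$ with $\mu\in\Theta$. Let $\Gamma$ be the corresponding combination of matrices $pp^{\rm T}$, for preimages $p$ satisfying the constraints. Draw $p\sim N(0,\Gamma/\kappa)$, and let $\mu\sim N(0,\Sigma/\kappa)$ be its image.

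Each $\alpha_j(p)$ has variance at most $1/\kappa$, so it exceeds 1 in absolute value with probability at most $e^{-\kappa/2}\le1/2$. By Šidák's (1967) inequality, a centred Gaussian vector lies in an intersection of symmetric slabs with probability at least the product of the separate probabilities. Hence

$$\Pr(\mu\in\Theta)\ge(1-e^{-\kappa/2})^M\ge\exp(-2Me^{-\kappa/2})\ge e^{-d}.$$

Let $\hat\mu$ be the given estimator. Jensen's inequality, applied for each $\mu\in\Theta$, gives

$$\mathbb E\exp\{-\|\hat\mu-\mu\|^2/(2\sigma^2)\}\ge e^{-3d/2}.$$

Let $w_j\in[0,1]$ be the eigenvalues of $G_\Sigma=\Sigma(\Sigma+\kappa\sigma^2I)^{-1}$. The posterior distribution of $\mu$ is Gaussian with covariance $\sigma^2G_\Sigma$. Conditioning on $z$ and evaluating the Gaussian integral bounds the same expectation above by $\prod_j(1+w_j)^{-1/2}\le2^{-\sum_jw_j/2}$. Therefore $\operatorname{tr}G_\Sigma\le5d$.

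Now consider

$$F(G,\Sigma)=\operatorname{tr}\{(I-G)^2\Sigma\}+\kappa\sigma^2\operatorname{tr}G^2,$$

where $G$ ranges over symmetric operators on the span of $\Theta$ with eigenvalues in $[0,1]$. This set is compact and convex, and $F$ is continuous, convex in $G$ and affine in $\Sigma$. We have $F(G_\Sigma,\Sigma)=\kappa\sigma^2\operatorname{tr}G_\Sigma\le5\kappa\sigma^2d$. By the minimax theorem (Sion, 1958), a single $G$ satisfies

$$\|(I-G)\mu\|^2+\kappa\sigma^2\operatorname{tr}G^2\le5\kappa\sigma^2d\quad\text{for all }\mu\in\Theta .$$

Take the span of the eigenvectors of $G$ with eigenvalue at least $1/2$. Its dimension is at most $4\operatorname{tr}G^2$, and its squared distance from $\mu$ is at most $4\|(I-G)\mu\|^2$. □

### 4.4 Risk and smoothness selection

*Proof of Theorem 1.* If $f_j\in\mathcal F$ have disjoint supports, then $\sum_jt_jf_j\in\mathcal F$ whenever all $|t_j|\le1$. The vectors of values of the $f_j$ are orthogonal, so these sums form a hyperrectangle with half sides $\|f_j\|$. Its minimax risk is at least $c\sum_j\min\{\sigma^2,\|f_j\|^2\}$ (Donoho et al., 1990). Hence $R\ge c\,\sigma^2N$.

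By Lemmas 2, 3 and 5, the space $V_0+\Phi X$ has dimension at most $C(N+k)$, and approximates every $f\in\mathcal F$ with squared error at most $C\sigma^2N$. Least squares on this space completes the proof of (a).

For (b), let $\Theta$ be the set of data vectors of functions in $\Phi\mathcal K$. Multiplying a class by $C\ge1$ multiplies its minimax risk by at most $C^2$, as is seen by rescaling the data and adding noise. Since $\Phi\mathcal K\subset C\mathcal F$, Lemma 6 applies with $d=CR/\sigma^2\ge1$. By (a), $M/d\le C(1+k\sigma^2/R)$.

Lift the resulting subspace to a space $V_1\subset\Phi X$ of the same dimension. Then $V_0+V_1$ has dimension at most $CR/\sigma^2$, and approximates every $f\in\mathcal F$ with squared error at most $CR\log(2+k\sigma^2/R)$. The last assertion follows from $R\ge c\,\sigma^2$. □

The bound on the Hessian need not be known. For $d=1,\dots,n$, let $U_d$ be a $d$-dimensional subspace of $\mathbb{R}^n$ minimizing the supremum of its distance from the data vectors of $\mathcal F$. A minimizer exists by compactness and lower semicontinuity, and depends only on the domain and the design.

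**Corollary 1 (Selection by $C_p$).** Fit each $U_d$ by least squares, and choose $d$ to minimize the residual sum of squares plus $2\sigma^2d$. For every $b>0$, the maximum risk of the result over $b\mathcal F$ is at most $C\log(k+2)$ times the minimax risk over $b\mathcal F$.

*Proof.* With one model of each dimension, this rule has risk at most $C\min_d\{\operatorname{dist}(f,U_d)^2+\sigma^2d\}$ (Birgé and Massart, 2001). Apply Theorem 1(b) with noise level $\sigma/b$, and rescale. □

### 4.5 Comparison with earlier approaches

The division into interior and boundary terms is that of Wood et al. (2008). Their boundary model is a cyclic spline for function values. Here the boundary carries whole tangent planes, and these are tied across the water as well as along the shore. Lemma 2 shows that this describes $\mathcal F$ up to absolute constants.

Attaching boundary tangent planes to Whitney squares is classical, and Shvartsman (2024) uses such an assignment to study the boundary values of $C^2$ functions. The additional ingredient here is that the assignment has connected fibres reaching the land, which yields Lemma 1.

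Estimating approximation numbers by counting the pieces of an adaptive partition goes back to Birman and Solomyak (1967), and was carried out for Hardy operators on trees by Evans et al. (2001). Criterion (4) is a facility location objective. Lemma 4 uses the packing and covering argument of Robertson and Seymour (1986), and step 2 of Lemma 5 follows the protrusion decompositions of Kim et al. (2016).

Javanmard and Zhang (2012) showed that projection estimators are within $O(\log M)$ of minimax on symmetric polytopes with $M$ constraints. Juditsky and Nemirovski (2018) gave logarithmic bounds for linear images of intersections of ellipsoids. Lemma 6 is a variant of these results, and its Gaussian prior argument follows the latter. Applied directly to a discretization of $\mathcal F$, such bounds involve the size of the mesh needed to resolve the coast, which is unbounded even for fixed $n$ and $k=0$. Lemma 5 replaces that size by $C(N+k)$.

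## 5 Domains on which linear smoothers lose

### 5.1 A mechanism of plates and joints

The construction rests on Maxwell's (1864) correspondence between piecewise planar surfaces and stressed frameworks. In spirit it resembles the realization theorem for elastic materials of Camar-Eddine and Seppecher (2003). Neither result is needed in the proof.

**Lemma 7 (Realizing a polytope).** Let $a_1,\dots,a_M$ span $\mathbb{R}^n$, and let $K=\{\mu:\max_j|a_j^{\rm T}\mu|\le1\}$. There are points $x_1,\dots,x_n$ and a number $b_0$ such that the following holds for all large $\lambda$. Some polygonal domain with at most $4n(M+1)$ islands contains the $x_i$, and the set $\Theta$ of data vectors of its class $\mathcal F$ satisfies

$$\lambda K\subset\Theta\subset4\lambda K+\mathcal P+\{\mu:\|\mu\|\le b_0\}.$$

Here $\mathcal P$ is the space of data vectors of planes.

*Proof.* *Step 1: a folded surface.* Use coordinates $(\xi,\eta)$ on $[0,n+1]\times[0,M+1]$, and put $x_l=(l-\frac12,\frac12)$. The matrix $B$ with entries $B_{li}=(i-l+\frac12)_+$ is triangular and invertible. Define

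$$\gamma_i(\eta)=i+\tau\sum_{j=1}^M(B^{\rm T}a_j)_i\,(\eta-j)_+,\qquad i=1,\dots,n,$$

with $\tau>0$ so small that $|\gamma_i-i|<1/4$ throughout. Cut the rectangle along the curves $\xi=\gamma_i(\eta)$, and along each line $\eta=j$ from the left edge to the last curve. The resulting cells are $n(M+1)$ quadrilaterals and one polygon on the right.

For $\beta\in\mathbb{R}^n$, the function

$$g_\beta(\xi,\eta)=\sum_i\beta_i\{\gamma_i(\eta)-\xi\}_+$$

is continuous, and planar on each cell. Its data vector is $B\beta$. Call the leftmost cell side on the line $\eta=j$ the $j$th *gauge*. Across it, the gradient of $g_\beta$ jumps by $\tau|a_j^{\rm T}B\beta|$ in magnitude.

Every continuous function that is planar on each cell is a plane plus some $g_\beta$. To see this, subtract a plane so that the function vanishes on the right hand polygon. Then, working from right to left, subtract a $g_\beta$ so that it vanishes on the bottom row. Take the remaining cells row by row upwards, and from right to left. On each, the function vanishes on the bottom and right sides, and hence throughout.

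*Step 2: the domain.* On each side shared by two cells, choose two interior points, called joints. Give a joint the capacity $\ell=\tau\lambda$ if it lies on a gauge, and $\ell=b_1\lambda$ otherwise. Here $b_1$ bounds all gradient jumps of $g_\beta$ for $B\beta\in K$.

After fixing $\lambda$, take $\varepsilon>0$ very small. Move the sides of each cell inwards by $\varepsilon$ to form an open *plate*. Any two points of a plate can be joined within it by a path whose length is bounded independently of $\varepsilon$ and $\lambda$.

At a joint $p$, use coordinates $(s,t)$ centred at $p$, with $t$ normal to the side. Connect the two plates by a thin polygonal serpentine channel within $|s|<\varepsilon$, $|t|\le\varepsilon$. It has an odd number $q$ of disjoint legs parallel to the $t$ axis, where $\ell\le q\varepsilon\le\ell+2\varepsilon$. Each leg crosses the band $|t|\le\varepsilon/2$. Consecutive legs are joined outside the band, alternately above and below it. The first leg opens into the lower plate and the last into the upper plate. For small $\varepsilon$, there is a path from plate to plate through the channel, of length at most $3\ell$, which stays within $2\varepsilon$ of $p$.

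Let $\Omega$ be the union of the plates and channels. It is a thickened connected plane graph, so the number of islands is at most the number of channels. This is at most $4n(M+1)$.

*Step 3: the first inclusion.* Let $B\beta\in\lambda K$, and start with $g_\beta$ on the plates. At a joint, its two planes are $P$ and $P+\theta t$, with $|\theta|\le\ell$.

In the channel use $P+u$, where $u$ is continuously differentiable, is zero at the entrance, and is locally a function of $t$ alone. Set $u''=0$ outside the band. Inside the band set $u''=\theta/(q\varepsilon)$ on legs traversed upwards, and $u''=-\theta/(q\varepsilon)$ on legs traversed downwards. Then $|u''|\le1$, and each leg adds $\theta/q$ to $u'$. At the exit $u=\theta t+e$ for a constant $e$, and $|e|\le6\varepsilon\ell$ by (1).

On the exit plate add $e\chi_p$, where $\chi_p$ is a fixed smooth function which equals 1 near $p$ and vanishes near the other joints and the data. For small $\varepsilon$, these corrections together have Hessian at most 1. The result is in $\mathcal F$ and has data vector $B\beta$.

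*Step 4: the second inclusion.* Let $f\in\mathcal F$. We may assume that $\varepsilon\ell\le1$ at every joint. Below, $O(1)$ is uniform in $f$, $\lambda$ and $\varepsilon$.

For each cell, take the tangent plane of $f$ at a fixed point of its plate. By (1), all other tangent planes on that plate differ from it by $O(1)$. Applying (1) through a channel shows that the planes of adjacent cells differ by $O(1)$ in value at each joint, and by at most $3\ell+O(1)$ in gradient.

The differences in value at the joints define a fixed linear map on a finite dimensional space of families of planes. Since each shared side has two joints, its kernel consists of the continuous families. So our family is within $O(1)$ of a plane plus some $g_\beta$. At the gauges this gives $\tau|a_j^{\rm T}B\beta|\le3\tau\lambda+O(1)$. Hence $B\beta\in4\lambda K$ for large $\lambda$, and the data vector of $f$ is within $O(1)$ of $B\beta+\mathcal P$. □

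### 5.2 Proof of Theorem 2

We use the following result on random polytopes (Giannopoulos and Hartzoulaki, 2002; Litvak et al., 2005). For large $n$ and $n^2\le M\le2^n$, there are $a_1,\dots,a_M\in\{-1,1\}^n$ such that the convex hull of the $\pm a_j$ contains

$$c\,\{u:\ \|u\|_\infty\le1,\ \|u\|\le\sqrt{\log M}\}.$$

Take a large integer $m$, and put $M=2^m$ and $n=\lceil m^2\log m\rceil$. Let $K$ be the polytope of Lemma 7 for these $a_j$. It contains the coordinate vectors $\pm e_l$. Every $\mu\in K$ satisfies $u^{\rm T}\mu\le C$ whenever $\|u\|_\infty\le1$ and $\|u\|\le\sqrt m$.

Let $\mu'$ be $\mu$ with its $m$ largest entries, in absolute value, set to zero. Taking $u$ to be the signs of those entries gives $\|\mu'\|_\infty\le C/m$. If $\mu'\ne0$, taking $u=\mu'/\max\{\|\mu'\|_\infty,\|\mu'\|/\sqrt m\}$ then gives $\|\mu'\|^2\le C/m$.

Apply Lemma 7 with $\lambda^2\ge mb_0^2$, and put $\sigma^2=\lambda^2/n$.

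*Linear smoothers.* The average risk of $Gz$ over the mean vectors $\pm\lambda e_l\in\Theta$ is

$$\sigma^2\operatorname{tr}\{(I-G)^{\rm T}(I-G)+G^{\rm T}G\}\ge n\sigma^2/2 .$$

So $R_{\rm lin}\ge n\sigma^2/2$.

*A nonlinear estimator.* Let $\mathcal U$ be the set of sums of an element of $\mathcal P$ and a vector with at most $m$ non-zero entries. For each $\mu\in\Theta$ there is a $\mu^*\in\mathcal U$ with $\|\mu-\mu^*\|^2\le C\lambda^2/m$. Let $\hat\mu$ be a point of $\mathcal U$ closest to $z$.

The difference $\hat\mu-\mu^*$ lies in one of at most $n^{2m}$ fixed subspaces of dimension at most $2m+3$. Let $\zeta$ be the largest norm of the projection of the noise on any of them. The chi-squared tail bound and a union bound give $\mathbb E\zeta^2\le C\sigma^2m\log n$. Since $\|z-\hat\mu\|\le\|z-\mu^*\|$,

$$\|\hat\mu-\mu\|^2-\|\mu^*-\mu\|^2\le2\zeta\,(\|\hat\mu-\mu\|+\|\mu^*-\mu\|),$$

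so that $\|\hat\mu-\mu\|\le\|\mu^*-\mu\|+2\zeta$. Therefore

$$R\le C\sigma^2(n/m+m\log n)\le Cn\sigma^2/m .$$

We conclude that $R_{\rm lin}/R\ge cm\ge c\sqrt{n/\log n}$, on a domain with at most $4n(2^m+1)$ islands. Given a large $k$, choose the largest $m$ for which this number is at most $k$. Then $m\ge c\log(k+2)$. For the remaining bounded range of $k$, the theorem follows from $R_{\rm lin}\ge R$. □

## 6 Discussion

For functions with bounded Hessian, the results support the structure proposed by Wood et al. (2008). A linear smoother made of an interior term and a boundary term can be minimax, up to an absolute constant, on every bounded simply connected planar domain and for every design. Its rank need not exceed a constant multiple of the number of resolvable features. Allowing islands costs at most a logarithmic factor, and in the worst case that factor is unavoidable.

The results have several limits. They concern worst case risk at the data locations, and say nothing about prediction into unsampled water. They do not show that the existing soap film smoother is uniformly optimal, since the boundary model used here is different. The constants have not been optimized. The construction uses an infinite mesh and exact optimization, so a practical version would need a finite mesh and an analysis of its cost. Finally, the domains of section 5 are highly artificial, and it would be useful to know which geometric conditions remove the logarithm for real archipelagos.

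## Appendix. Proof of Lemma 4

Finite outerplanar graphs have treewidth at most 2. By a compactness theorem due to Thomas (see Thomassen, 1989), a graph has treewidth at most 2 if all its finite subgraphs do. So there is a tree whose nodes carry *bags* of at most three vertices of $G$, with two properties. The ends of each edge share a bag, and the bags containing any given vertex form a non-empty subtree.

Root the tree. The bags meeting a connected set $A$ form a subtree, and we call its node nearest the root the *top* of $A$. The top of $A$ is no deeper than the top of any of its vertices.

The tops of the members of $\mathcal C$ have bounded depth. This is clear for members meeting $D$. If finite members had arbitrarily deep tops, then any finite set of vertices would be avoided by one of them. We could then choose infinitely many disjoint members, contrary to assumption.

Choose a member $A$ whose top $t$ is deepest, and mark $t$. Any member meeting $A$ has a subtree which meets that of $A$ and whose top is no deeper. That subtree therefore contains $t$. Discard all members meeting the bag of $t$, and repeat with the rest. The chosen members are disjoint, so at most $q$ nodes are marked, and their bags meet every member of $\mathcal C$.

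Also mark the lowest common ancestor of every pair of marked nodes. The resulting set has at most $2q$ nodes and is closed under this operation. Let $W'$ be the union of its bags, so that $|W'|\le6q$.

Remove the marked nodes from the tree. Each remaining component is adjacent to at most one marked node above it. It is also adjacent to at most one below it, since the lowest common ancestor of two such nodes would lie in the component. The subtree of any component of $G-W'$ lies within one of these tree components. Each of its neighbours occurs both in a bag there and in a marked bag, and hence in one of the at most two adjacent marked bags. So there are at most six neighbours. □

## References

Arnone, E., A. Kneip, F. Nobile and L.M. Sangalli (2022) Some first results on the consistency of spatial regression with partial differential equation regularization. *Statistica Sinica* 32, 209-238.

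Bakka, H., J. Vanhatalo, J.B. Illian, D. Simpson and H. Rue (2019) Non-stationary Gaussian models with physical barriers. *Spatial Statistics* 29, 268-288.

Bertin, K. and N. Klutchnikoff (2026) A minimax theory for pointwise density estimation on geometrically complex domains. arXiv:2611.38359.

Birgé, L. and P. Massart (2001) Gaussian model selection. *Journal of the European Mathematical Society* 3, 203-268.

Birman, M.S. and M.Z. Solomyak (1967) Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik* 2, 295-317.

Camar-Eddine, M. and P. Seppecher (2003) Determination of the closure of the set of elasticity functionals. *Archive for Rational Mechanics and Analysis* 170, 211-245.

Donoho, D.L., R.C. Liu and B. MacGibbon (1990) Minimax risk over hyperrectangles, and implications. *Annals of Statistics* 18, 1416-1437.

Doumèche, N. (2026) Minimax rates for imperfect physics-informed regression. arXiv:2610.29532.

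Evans, W.D., D.J. Harris and J. Lang (2001) The approximation numbers of Hardy-type operators on trees. *Proceedings of the London Mathematical Society* 83, 390-418.

Giannopoulos, A. and M. Hartzoulaki (2002) Random spaces generated by vertices of the cube. *Discrete and Computational Geometry* 28, 255-273.

Gilbert, B. and A. Datta (2024) Visibility graph-based covariance functions for scalable spatial analysis in non-convex partially Euclidean domains. arXiv:2307.11941.

Javanmard, A. and L. Zhang (2012) The minimax risk of truncated series estimators for symmetric convex polytopes. *Proceedings of the IEEE International Symposium on Information Theory*.

Juditsky, A. and A. Nemirovski (2018) Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Annals of Statistics* 46, 1603-1629.

Kim, E.J., A. Langer, C. Paul, F. Reidl, P. Rossmanith, I. Sau and S. Sikdar (2016) Linear kernels and single-exponential algorithms via protrusion decompositions. *ACM Transactions on Algorithms* 12(2), article 21.

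Litvak, A.E., A. Pajor, M. Rudelson and N. Tomczak-Jaegermann (2005) Smallest singular value of random matrices and geometry of random polytopes. *Advances in Mathematics* 195, 491-523.

Maxwell, J.C. (1864) On reciprocal figures and diagrams of forces. *Philosophical Magazine* 27, 250-261.

Ramsay, T. (2002) Spline smoothing over difficult regions. *Journal of the Royal Statistical Society, Series B* 64, 307-319.

Robertson, N. and P.D. Seymour (1986) Graph minors. V. Excluding a planar graph. *Journal of Combinatorial Theory, Series B* 41, 92-114.

Sangalli, L.M., J.O. Ramsay and T.O. Ramsay (2013) Spatial spline regression models. *Journal of the Royal Statistical Society, Series B* 75, 681-703.

Shvartsman, P. (2024) Sharp finiteness principles for the boundary values of $C^2$-functions. arXiv:2406.04431.

Šidák, Z. (1967) Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association* 62, 626-633.

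Sion, M. (1958) On general minimax theorems. *Pacific Journal of Mathematics* 8, 171-176.

Stein, E.M. (1970) *Singular Integrals and Differentiability Properties of Functions*. Princeton: Princeton University Press.

Stone, G. (1988) *Bivariate splines*. PhD Thesis, University of Bath, UK.

Thomassen, C. (1989) Configurations in graphs of large minimum degree, connectivity, or chromatic number. *Annals of the New York Academy of Sciences* 555, 402-412.

Whitney, H. (1934) Analytic extensions of differentiable functions defined in closed sets. *Transactions of the American Mathematical Society* 36, 63-89.

Wood, S.N., M.V. Bravington and S.L. Hedley (2008) Soap film smoothing. *Journal of the Royal Statistical Society, Series B* 70, 931-955.
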